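# Minimax error of extreme extremile and expected shortfall regression without a location–scale model

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C14, G22

**Keywords:** Conditional extremiles; Expected shortfall; Extreme value theory; Minimax error; Elicitability

## Abstract

Residual-based estimators of extreme conditional extremiles assume that one noise distribution is shared by all covariate values. We determine what can be learned without this assumption. The response is nonnegative and obeys a polynomial tail bound. Its conditional distribution function is Hölder of order $s\le1$ in a $d$-dimensional covariate whose density is bounded above and below. The logarithm of the target risk function is Lipschitz up to a small tolerance. We study the minimax relative error at level $1-n^{-a}$, $0<a<1$, letting first $n$ and then the class constant grow, and finally letting the tolerance vanish.

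For extremiles and expected shortfall, the limit is zero if and only if $a\le s/(s+d)$. For larger $a$ the limit for expected shortfall is exactly $1/(2J+1)$, where $J$ is the largest integer strictly below $ad/\{a(s+d)-s\}$. For extremiles the error lies between this value and an absolute multiple of it, with equality when $J=1$. With $T$ replicates at each of $N$ covariate values, we obtain the same staircase with no smoothness of the conditional law and no tolerance.

## 1. Introduction

Insurers and regulators need tail risk measures of a loss $Y$ given covariates $\boldsymbol X$. Two coherent choices are the expected shortfall (ES) and the extremile of Daouia et al. (2019). For a distribution $F$ on $[0,\infty)$ with survival function $\overline F$ and a level $\tau\in[1/2,1)$, they are

$$
\mathrm{ES}_\tau(F)=\int_0^\infty\min\Big\{1,\frac{\overline F(y)}{1-\tau}\Big\}dy,\qquad
\xi_\tau(F)=\int_0^\infty\{1-F(y)^{r}\}\,dy,\quad r=\frac{\log(1/2)}{\log\tau}.
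$$

When $\tau$ is close to one, few large losses occur near any given covariate value, so information must be pooled. Chen et al. (2023) pool through the model

$$
Y=m(\boldsymbol X)+\sigma(\boldsymbol X)\varepsilon, \tag{1}
$$

with heavy-tailed $\varepsilon$ independent of $\boldsymbol X$, following the treatment of expectiles by Girard et al. (2021). Given accurate estimators of $m$ and $\sigma$ and their tail conditions, intermediate conditional extremiles are estimated at the rate $\sqrt{n(1-\tau)}$. Other methods smooth the conditional distribution locally (Daouia et al., 2022), model the whole conditional quantile process (Jiang et al., 2025), start from preliminary estimates of distributional quantities (Li et al., 2026), or require a common tail shape (Chen and Zhou, 2026).

It is natural to ask whether a model for the risk measure alone would be enough. For quantiles and expectiles, pooling distributions with a common value preserves that value. For ES and extremiles it does not, which is why they are not elicitable (Weber, 2006; Gneiting, 2011; Ziegel, 2016). Non-elicitability, however, says neither how large the resulting statistical error is nor at which levels it appears. We answer both questions.

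The paper makes three contributions.

First, we find the limiting minimax relative error for $n$ independent pairs at level $\tau=1-n^{-a}$ (Theorem 4.1). The assumptions are a polynomial tail bound, Hölder continuity of order $s\le1$ of the conditional distribution function, and a Lipschitz log-risk function up to an arbitrarily small tolerance. In the worst case over the class constant, the error is a step function of $a$ with infinitely many steps. For ES with $d=s=1$ it is as follows.

| $a$ | $(0,\frac12]$ | $\cdots$ | $[\frac47,\frac35)$ | $[\frac35,\frac23)$ | $[\frac23,1)$ |
|---|---|---|---|---|---|
| error | $0$ | $\cdots$ | $1/7$ | $1/5$ | $1/3$ |

The extremile has the same steps up to an absolute factor, and its last step is also $1/3$. The lower bounds hold even when the risk function is known to be constant up to the tolerance. An approximate parametric model for the extremile therefore cannot replace the independence in (1).

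Second, we treat replicated observations, such as several years of claims on each policy (Theorems 4.2 and 4.3). Here no smoothness of the conditional law and no tolerance are needed. We obtain the same staircase and a necessary and sufficient condition for uniform consistency. At every level, $T$ replicates identify a common ES of nonnegative losses within the factor $1+1/T$, and this factor is sharp as $\tau\to1$.

Third, we construct estimators that attain these upper bounds (Theorems 3.1 and 3.2). They use neither residuals nor a tail index.

Several ingredients have precedents. Losses of several observations were studied by Casalaina-Martin et al. (2017), and Frongillo et al. (2019) applied them to groups of neighbouring covariate values. Lower bounds by moment matching appear in Lepski et al. (1999) and, for heteroscedastic regression, in Wang et al. (2008). The link between matched moments and multiple coincidences is familiar from distribution testing (Raskhodnikova et al., 2009). Our ES bound uses the representation of Rockafellar and Uryasev (2002). To our knowledge, the two estimators, the factor $1+1/T$ and the staircase are new.

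Section 2 describes the model. Section 3 constructs the estimators, Section 4 states the minimax results, and Section 5 concludes. Auxiliary lemmas are in Appendix A and the main proofs are in Appendix B.

## 2. Extremile and expected shortfall in a regression model with unrestricted tail shape

Let $Y\ge0$, and let $\boldsymbol X$ have a fixed density on $[0,1]^d$ with values in $[f_0,f_1]\subset(0,\infty)$. Write $F_{\boldsymbol x}$ for the conditional distribution of $Y$. Put $p=1-\tau$, so that $1/2\le rp\le\log2$. The symbol $\varrho_\tau$ denotes either $\xi_\tau$ or $\mathrm{ES}_\tau$. Then

$$
\varrho_\tau(F)=\int_0^\infty D_\tau\big(\overline F(y)/p\big)\,dy,
$$

where $D_\tau(\lambda)=1-(1-p\lambda)^r$ or $D_\tau(\lambda)=\min(1,\lambda)$, respectively. In both cases $D_\tau$ is nondecreasing, concave and 1-Lipschitz on $[0,1/p]$, and

$$
1-e^{-\lambda/2}\le D_\tau(\lambda)\le\min(1,\lambda). \tag{2}
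$$

As $\tau\to1$, $D_\tau$ converges locally uniformly to $D(\lambda)=1-2^{-\lambda}$ or $D(\lambda)=\min(1,\lambda)$.

The target is $\theta(\boldsymbol x_0)$, where $\theta(\boldsymbol x)=\varrho_\tau(F_{\boldsymbol x})\in(0,\infty)$ and $\boldsymbol x_0\in[0,1]^d$ is fixed. Fix $\gamma\in(0,1)$ and $s\in(0,1]$. The following conditions are required for all $\boldsymbol x$ and $\boldsymbol x'$.

**Condition $\mathcal C_1(K,\eta)$:** $|\log\theta(\boldsymbol x)-\log\theta(\boldsymbol x_0)|\le K\|\boldsymbol x-\boldsymbol x_0\|+\eta$.

**Condition $\mathcal C_2(K,\gamma)$:** $\overline F_{\boldsymbol x}(v\theta(\boldsymbol x))\le Kp\,v^{-1/\gamma}$ for all $v\ge1$.

**Condition $\mathcal C_3(K,s)$:** $\sup_y|F_{\boldsymbol x}(y)-F_{\boldsymbol x'}(y)|\le K\|\boldsymbol x-\boldsymbol x'\|^s$.

Condition $\mathcal C_1$ is the regression model. It concerns the single level $\tau$, and $\eta\ge0$ is a tolerance for misspecification. Condition $\mathcal C_2$ prevents the risk from being carried by losses too rare to be observed. It permits infinite variance and does not require regular variation. Condition $\mathcal C_3$ is a usual smoothness condition in nonparametric regression.

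An estimate $e$ of $\theta$ is judged by the truncated relative error $\ell(e,\theta)=\min\{1,|e/\theta-1|\}$. As usual in minimax theory, the worst-case distribution may change with the sample size.

## 3. Estimation of extreme risk from short records

Both sampling schemes of Section 4 reduce to the following setting. Fix an integer $J\ge1$. We observe $N$ independent records, where record $i$ consists of $T\ge J$ independent draws from a distribution $F_i$. The numbers $N,T,\tau$ and the deterministic distributions $F_i$ vary along a sequence, while $J,K,\gamma$ are fixed.

**Condition $\mathcal C_4(J)$:** $Tp\to0$ and $N(Tp)^J\to\infty$. There are positive numbers $\theta_-\ge\theta_+/2$ such that, for all $i$ and all $v\ge1$,

$$
\theta_-\le\varrho_\tau(F_i)\le\theta_+,\qquad \overline F_i(v\theta_+)\le Kp\,v^{-1/\gamma}.
$$

The results of this section hold along every such sequence, and hence uniformly in the $F_i$. Put $b=\lfloor T/J\rfloor$. From record $i$ form $J$ disjoint blocks of length $b$, with maxima $Z_{i1},\dots,Z_{iJ}$. These are independent with distribution $G_i=F_i^b$.

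### 3.1. Estimation of expected shortfall by iterated selection

Start with $S_1=\{1,\dots,N\}$. Given a set $S_j$ of size $N_j$, let $S_{j+1}$ consist of the $N_{j+1}=\lceil bpN_j\rceil$ indices in $S_j$ with the largest $Z_{ij}$, breaking ties by index. Define

$$
\widehat e_j=\frac1{N_{j+1}}\sum_{i\in S_{j+1}}Z_{ij},\qquad
\widehat{\mathrm{ES}}=\frac{2}{2J+1}\sum_{j=1}^J\widehat e_j .
$$

**Theorem 3.1.** *Suppose that $\mathcal C_4(J)$ holds for $\varrho_\tau=\mathrm{ES}_\tau$. Then*

$$
\min_{j\le J}\widehat e_j\ge\theta_--o_{\mathbb P}(\theta_+),\qquad
\sum_{j=1}^J\widehat e_j\le(J+1)\theta_++o_{\mathbb P}(\theta_+).
$$

**Remark 1.** Let $\theta_-=\theta_+=\theta$. Pooling makes each $\widehat e_j$ asymptotically conservative. Its excess over $\theta$ is at most the increase in the average quantile of the surviving records. These increases add up to at most $\theta$, however many stages are used. Hence $\widehat{\mathrm{ES}}$ has relative error at most $1/(2J+1)+o_{\mathbb P}(1)$. If all the $F_i$ coincide, the average quantile does not move and every $\widehat e_j$ is consistent.

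### 3.2. Estimation of extremile by reweighting

Put $w=r/b$, so that $\xi_\tau(F_i)=\int_0^\infty(1-G_i^w)\,dy$. Let $\widetilde\xi$ be the mean of the $\lceil N/w\rceil$ largest values among $Z_{11},\dots,Z_{N1}$.

For $J\ge2$ we refine this estimator. Put $m=\lfloor J/2\rfloor$ and $f(x)=1-\exp\{-x/(1-x)\}$, with $f(1)=1$. Lemma A.3 constructs a polynomial $P_m$, affine in each variable, such that

$$
\Big|P_m(x_1,\dots,x_m)-\sum_{l=1}^mf(x_l)\Big|\le C_f
\quad\text{whenever }1\ge x_1\ge\dots\ge x_m\ge0, \tag{3}
$$

where $C_f$ does not depend on $m$.

Compute $\widetilde\xi$ from the first half of the records and set $B=5\widetilde\xi$. For each record in the second half, define

$$
I_{il}=w\,\mathbb 1\{Z_{il}>lB/m\},\qquad W_i=\prod_{l=1}^m(1+I_{il}),
$$

$$
H_i=\frac BmP_m\Big(\frac{I_{i1}}{1+I_{i1}},\dots,\frac{I_{im}}{1+I_{im}}\Big)
+\sum_{k=1}^m\frac{(-1)^{k+1}w^k}{k!}\Big(\min_{l\le k}Z_{i,m+l}-B\Big)_+ .
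$$

The estimator is $\widehat\xi=\sum_iW_iH_i/\sum_iW_i$.

**Theorem 3.2.** *Suppose that $\mathcal C_4(J)$ holds for $\varrho_\tau=\xi_\tau$.*

(i) *We have $\theta_--o_{\mathbb P}(\theta_+)\le\widetilde\xi\le2\theta_++o_{\mathbb P}(\theta_+)$.*

(ii) *There is an absolute constant $C_0$ such that, if $J\ge2$, then with probability tending to one,*

$$
\theta_--C_0\theta_+/J\le\widehat\xi\le\theta_++C_0\theta_+/J .
$$

**Remark 2.** The weight $W_i$ multiplies the odds of each exceedance by $1+w$, which turns an extreme level into a central one. It also changes the relative importance of the records in an unknown way. This is harmless because all their extremiles lie in $[\theta_-,\theta_+]$. As a result, the number of replicates needed for a given accuracy does not grow with the level. We have not tried to make $C_0$ small.

## 4. Minimax error for extreme conditional risk

### 4.1. One observation for each covariate value

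We observe $n$ independent copies of $(\boldsymbol X,Y)$ and take $\tau=1-n^{-a}$. Define

$$
R_n(K,\eta)=\inf_{\widehat\theta}\ \sup\ \mathbb E\,\ell\big(\widehat\theta,\theta(\boldsymbol x_0)\big),
$$

where the supremum is over all conditional distributions satisfying $\mathcal C_1(K,\eta)$, $\mathcal C_2(K,\gamma)$ and $\mathcal C_3(K,s)$. This quantity is nondecreasing in $K$ and $\eta$. Put

$$
\overline R=\lim_{\eta\downarrow0}\lim_{K\to\infty}\limsup_{n\to\infty}R_n(K,\eta),
$$

and define $\underline R$ in the same way with $\liminf$.

**Theorem 4.1.** *Let $0<a<1$.*

(i) *If $a\le s/(s+d)$, then $\overline R=0$ for both risk measures.*

(ii) *If $a>s/(s+d)$, let $J\ge1$ be the largest integer strictly below*

$$
j^*=\frac{ad}{a(s+d)-s}.
$$

*Then*

$$
\underline R=\overline R=\frac1{2J+1}\quad\text{for ES},\qquad
\frac1{2J+1}\le\underline R\le\overline R\le\frac{C}{2J+1}\quad\text{for the extremile}. \tag{4}
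$$

*Here $C$ is an absolute constant, which may be replaced by $1$ when $J=1$.*

**Remark 3.** Under $\mathcal C_3$, tail probabilities of order $p$ can change over distances of order $p^{1/s}$. There are about $p^{-d/s}$ cells of that size, each with about $np^{1+d/s}$ expected exceedances. Thus $J$ is the largest integer for which the number of cells with $J$ exceedances diverges. Each time larger clusters become visible, the error for ES falls by one step.

**Remark 4.** In the distributions used for the lower bound, $\theta(\cdot)$ is constant up to the tolerance. All their tails are exactly Pareto, with the same index $\gamma$, beyond a fixed multiple of $\theta(\boldsymbol x_0)$. Knowledge of these two facts therefore does not reduce the error. The upper bounds also hold for $\eta=0$, but our lower bound for this sampling scheme needs $\eta>0$.

### 4.2. Replicated observations

We now observe $N$ independent covariate values and, at each of them, $T=T_N$ conditionally independent responses. Let $\tau=\tau_N\to1$. Denote by $R_N^{\rm rep}(K)$ the minimax error under $\mathcal C_1(K,0)$ and $\mathcal C_2(K,\gamma)$ only. Apart from these conditions, $F_{\boldsymbol x}$ may depend on $\boldsymbol x$ in any measurable way.

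**Theorem 4.2.**

(i) *Fix $J\ge1$. Suppose that $T\ge J$ and $N(Tp)^J\to\infty$, and that either $T=J$ or $N(Tp)^{J+1}\to0$. Then (4) holds with*

$$
\underline R=\lim_{K\to\infty}\liminf_{N\to\infty}R_N^{\rm rep}(K),\qquad
\overline R=\lim_{K\to\infty}\limsup_{N\to\infty}R_N^{\rm rep}(K).
$$

(ii) *There is $K_0=K_0(\gamma)$ such that, for every $K\ge K_0$ and both risk measures, $R_N^{\rm rep}(K)\to0$ if and only if*

$$
T\to\infty\quad\text{and}\quad N(Tp)^j\to\infty\ \text{ for every fixed }j\ge1. \tag{5}
$$

*The lower bounds in both parts hold even if $\theta(\cdot)$ is known to be exactly constant.*

**Remark 5.** The second requirement in (5) says that the return period $1/p$ is at most $TN^{o(1)}$. So $N$ records of length $T$ can reach far beyond $T$ without a Pareto approximation, but they do not act as one record of length $NT$. A related extrapolation in the unseen species problem stops at a logarithmic factor (Orlitsky et al., 2016). That problem has no constraint corresponding to $\mathcal C_1$, which is what permits the reweighting of Section 3.2.

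The last result concerns identification. It needs no tail condition.

**Theorem 4.3.** *Let $\Pi_0$ and $\Pi_1$ be laws of a random distribution $F$ on $[0,\infty)$. Suppose that $\mathrm{ES}_\tau(F)=\theta_\iota\in(0,\infty)$ almost surely under $\Pi_\iota$, $\iota=0,1$, and that*

$$
\int F^{\otimes T}d\Pi_0=\int F^{\otimes T}d\Pi_1 .
$$

*Then $\theta_1\le(1+1/T)\theta_0$. Conversely, for every $\Delta\in(0,1/T)$ and all $\tau$ close enough to one, there is such a pair with $\theta_1=(1+\Delta)\theta_0$. The converse also holds for the extremile.*

## 5. Conclusion

Under the conditions of Section 2, the accuracy of extreme ES and extremile regression is governed by the largest cluster of exceedances that the data contain in quantity. For ES this gives the limiting minimax error exactly, and for extremiles it gives the error within an absolute factor. The common noise distribution in (1) thus supplies information that a model for the risk function does not.

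Two questions remain open. One is the exact constant for extremiles when $J\ge2$. The other is whether the lower bound of Theorem 4.1 persists with zero tolerance, as it does for replicated observations.

## Appendix A. Auxiliary lemmas

The first three lemmas serve the upper bounds. Put

$$
\omega(t)=t+\int_1^\infty\min(t,2Ky^{-1/\gamma})\,dy .
$$

Since $\gamma<1$, we have $\omega(t)\to0$ as $t\to0$. If $S$ is a sum of independent variables with values in $[0,M]$ and $\mu=\mathbb ES$, then $\operatorname{Var}S\le M\mu$, and so

$$
\mathbb E|S-\mu|\le\min\{2\mu,\sqrt{M\mu}\}. \tag{6}
$$

**Lemma A.1.** *Let $\widehat e$ be the mean of the $k$ largest of finitely many independent nonnegative variables $Z_i$. Suppose that $\lambda(y)=k^{-1}\sum_i\mathbb P(Z_i>y)$ is at most $Ky^{-1/\gamma}$ for $y\ge1$. Then*

$$
\mathbb E\Big|\widehat e-\int_0^\infty\min\{1,\lambda(y)\}\,dy\Big|\le\omega(2k^{-1/2}).
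$$

**Proof.** We have $\widehat e=\int_0^\infty\min(1,\widehat\lambda)\,dy$, where $\widehat\lambda(y)=k^{-1}\#\{i:Z_i>y\}$. By (6), $\mathbb E|\min(1,\widehat\lambda)-\min(1,\lambda)|$ is at most $2\lambda$, and it is at most $2k^{-1/2}$ if $\lambda\le2$. If $\lambda>2$, Chebyshev's inequality bounds it by $\mathbb P(\widehat\lambda<1)\le4/(k\lambda)\le2/k$. Integrate over $y$. □

**Lemma A.2.** *Let $w\ge1$, and let $G$ be a distribution on $[0,\infty)$ with $\xi=\int_0^\infty(1-G^w)\,dy\le1$. Put $\Lambda=w\overline G$. Then*

$$
0\le\xi-\int_0^\infty(1-e^{-\Lambda})\,dy\le\frac1w,\qquad \Lambda(2)\le1,\qquad\int_1^\infty\Lambda\,dy\le1 .
$$

**Proof.** For $0\le\lambda\le w$,

$$
1\ge e^\lambda(1-\lambda/w)^w\ge(1-\lambda^2/w^2)^w\ge1-\lambda^2/w .
$$

Together with $\lambda^2e^{-\lambda}\le1-e^{-\lambda}$, this gives the first claim. The second follows from $2(1-e^{-\Lambda(2)})\le1$.

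For the third, we may assume that $\lambda=\Lambda(1)>0$. Monotonicity of $\Lambda$ and concavity of $1-e^{-x}$ give

$$
1\ge1-e^{-\lambda}+\frac{1-e^{-\lambda}}{\lambda}\int_1^\infty\Lambda\,dy .
$$

The integral is therefore at most $\lambda/(e^\lambda-1)\le1$. □

**Lemma A.3.** *For every $f\in C^\infty[0,1]$ there is $C_f<\infty$ such that, for every $m$, some polynomial $P_m$ that is affine in each variable satisfies (3).*

**Proof.** Expand $f=c_0+\sum_{k\ge1}c_kT_k^*$ in the Chebyshev polynomials of $[0,1]$. Since $f$ is smooth, $\sum_k|c_k|k^8<\infty$.

Fix $k$ and put $\nu=k^4$. The Bernstein operator $\mathcal B_\nu$ maps the polynomials of degree at most $k$ into themselves. For such a polynomial $Q$, Taylor's formula and Markov's inequality $\|Q'\|_\infty\le2k^2\|Q\|_\infty$ give

$$
\|\mathcal B_\nu Q-Q\|_\infty\le\frac{\|Q''\|_\infty}{8\nu}\le\frac12\|Q\|_\infty .
$$

Hence $T_k^*=\mathcal B_\nu Q_k$ for some $Q_k$ with $\|Q_k\|_\infty\le2$.

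Let $M_k(x_1,\dots,x_\nu)$ be the expectation of $Q_k$ evaluated at the average of independent Bernoulli variables with means $x_1,\dots,x_\nu$. It is affine in each variable. On the unit cube it is bounded by 2 and its partial derivatives are bounded by 4. Also $M_k(x,\dots,x)=T_k^*(x)$.

Set $x_l=0$ for $l>m$ and define

$$
P_m=mc_0+\sum_{k\ge1}c_k\sum_{l=1}^mM_k(x_l,\dots,x_{l+k^4-1}).
$$

The series converges uniformly on the cube, so $P_m$ is affine in each variable. For a nonincreasing sequence, $\sum_l(x_l-x_{l+i})\le i$. The left side of (3) is thus at most $\sum_k4|c_k|\sum_{i<k^4}i\le2\sum_k|c_k|k^8$. □

The next lemma is the main step in the lower bounds.

**Lemma A.4.** *Let $J\ge1$, $0\le\epsilon<1$ and $0<\Delta<(1-\epsilon)/J$. Let*

$$
\phi(z,\psi)=zA(\psi)+H(\psi),\qquad (z,\psi)\in[0,1]^2,
$$

*be continuous and strictly increasing in $\psi$, with $1-\epsilon\le A\le1$, $H(0)=0$ and $H(1)>2$. Let continuous functions $\phi_k$ converge pointwise to $\phi$, and let $L_k\to\infty$.*

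*Then, for all large $k$, there are finitely supported probability measures $\Pi_0$ on $\{\phi_k=1\}$ and $\Pi_1$ on $\{\phi_k=1+\Delta\}$ under which $(e^{L_kz},\psi)$ has the same moments of total degree at most $J$.*

**Proof.** For $z\in(0,1)$, let $\psi_0(z)$ and $\psi_1(z)$ be the unique solutions in $(0,1)$ of $\phi(z,\psi)=1$ and $\phi(z,\psi)=1+\Delta$. By the intermediate value theorem, the corresponding level sets of $\phi_k$ contain points $(z,\psi)$ with $\psi\to\psi_0(z)$ and $\psi\to\psi_1(z)$. In particular, these compact sets are nonempty for large $k$.

Suppose that the claim fails along a subsequence. The convex hulls of the two sets of moment vectors are then compact and disjoint. Strict separation yields a polynomial, depending on $k$,

$$
V(t,\psi)=\sum_{j=0}^Jt^jV_j(\psi),\qquad\deg V_j\le J-j,
$$

such that $V(e^{L_kz},\psi)$ is negative on $\{\phi_k=1\}$ and positive on $\{\phi_k=1+\Delta\}$.

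Put $a_j=\max_{[0,1]}|V_j|$. The index that maximizes $a_je^{jL_kz}$ is nondecreasing in $z$. It therefore divides $[0,1]$ into $J+1$ consecutive intervals, some possibly empty. Pass to a subsequence along which their endpoints converge to

$$
0=c_0\le c_1\le\dots\le c_{J+1}=1,
$$

and along which $V_j/a_j$ converges to a polynomial $U_j\not\equiv0$ whenever $c_j<c_{j+1}$.

Let $z\in(c_j,c_{j+1})$. For some $\delta>0$ and all large $k$, the index $j$ is maximal at both $z-\delta$ and $z+\delta$. Hence $a_ie^{iL_kz}\le e^{-L_k\delta}a_je^{jL_kz}$ for $i\ne j$. It follows that $V(e^{L_kz},\cdot)/(a_je^{jL_kz})\to U_j$ uniformly, and so

$$
U_j(\psi_0(z))\le0\le U_j(\psi_1(z)),\qquad c_j<z<c_{j+1}. \tag{7}
$$

For $j=J$ this is impossible, because $U_J$ would be a nonzero constant. Thus $c_J=1$, and $c_{j+1}-c_j\ge1/J$ for some $j<J$.

For this $j$, take any $z$ in the nonempty interval $(c_j,\,c_{j+1}-\Delta/(1-\epsilon))$. The point $z'=z+\Delta/A(\psi_0(z))$ lies in $(c_j,c_{j+1})$ and satisfies $\psi_1(z')=\psi_0(z)$. Applying (7) at $z$ and at $z'$ gives $U_j(\psi_0(z))=0$. Since $A>0$, the function $\psi_0$ is injective. So $U_j$ has infinitely many zeros, a contradiction. □

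We apply Lemma A.4 to the following family. For $0<\epsilon\le(1-\gamma)/4$, let

$$
g(y)=\epsilon\min\{1,(y/y_0)^{-1/\gamma}\},\qquad y_0=\frac{3(1-\gamma)}{\epsilon D'(0)}\ge1,
$$

so that $D'(0)\int_0^\infty g=3$. If $p(e^L+1)\le1$ and $(z,\psi)\in[0,1]^2$, define a distribution on $[0,\infty)$ by

$$
\overline F^{L}_{z,\psi}(y)=p\big\{e^{L(z-y)}\mathbb 1\{y<1\}+\psi g(y)\big\},\qquad y\ge0. \tag{8}
$$

It is affine in $(e^{Lz},\psi)$. It differs from the point mass $\delta_0$ by a signed measure of total variation norm at most $2p(e^L+1)$.

**Lemma A.5.** *The function $\phi(z,\psi)=z+\int_z^\infty D(\psi g(y))\,dy$ satisfies the assumptions on $\phi$ in Lemma A.4, and $|\phi(z,\psi)-z-3\psi|\le4\epsilon$. Moreover, $\varrho_\tau(F^L_{z,\psi})$ is continuous in $(z,\psi)$, and*

$$
\sup_{z,\psi}\big|\varrho_\tau(F^L_{z,\psi})-\phi(z,\psi)\big|\le3/L+o(1)\quad\text{as }\tau\to1,
$$

*where the $o(1)$ term does not depend on $L$.*

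**Proof.** Since $g=\epsilon$ on $[0,1]$, we may take $A(\psi)=1-D(\epsilon\psi)$ and $H(\psi)=\int_0^\infty D(\psi g)\,dy$. On $[0,1]$, the function $D$ is strictly increasing and

$$
(1-\lambda)D'(0)\lambda\le D(\lambda)\le D'(0)\lambda .
$$

Thus $1-\epsilon\le A\le1$ and $3(1-\epsilon)\psi\le H(\psi)\le3\psi$. This proves the claims about $\phi$.

Continuity follows from the Lipschitz property of $D_\tau$. By (2), replacing the integrand of $\varrho_\tau$ by 1 on $[0,z]$ costs at most $\int_0^\infty\exp(-e^{Lu}/2)\,du\le2/L$. Replacing it by $D_\tau(\psi g)$ on $(z,\infty)$ costs at most $1/L$. Finally, $\sup_\psi|D_\tau(\psi g)-D(\psi g)|$ tends to zero pointwise and is bounded by the integrable function $g$. □

**Lemma A.6.**

(i) *Let $F_i^\zeta=\delta_0+\nu_i^\zeta$, $i\le T$, be probability measures, where each $\nu_i^\zeta$ is affine in a vector $\zeta$ and has norm at most $c$. Suppose that two laws of $\zeta$ have equal moments up to degree $J$. Then the corresponding mixtures of $\bigotimes_iF_i^\zeta$ are at total variation distance at most $\sum_{k>J}\binom Tkc^k$.*

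(ii) *Let $0<\Delta\le1$ and $0\le\delta\le1/2$. Suppose that two priors place the target within $\delta$ of $1$ and of $1+\Delta$, respectively, and induce data distributions at total variation distance $v$. Then the minimax error is at least $\Delta/(2+\Delta)-v-4\delta$.*

**Proof.** For (i), expand the product. Terms with at most $J$ factors $\nu_i^\zeta$ have equal expectations under the two laws. A term with $k$ such factors has norm at most $c^k$.

For (ii), every real $e$ satisfies $\ell(e,1)+(1+\Delta)\ell(e,1+\Delta)\ge\Delta$. Also $0\le\ell\le1$, and $\ell(e,\cdot)$ is 4-Lipschitz on $[1/2,\infty)$. Average the two Bayes risks with weights $1/(2+\Delta)$ and $(1+\Delta)/(2+\Delta)$. □

## Appendix B. Proofs of main results

The estimators of Section 3 are scale equivariant, so in the first two proofs we take $\theta_+=1$.

**Proof of Theorem 3.1.** Put $\pi=bp$, which tends to zero. Let $q_i$ be the $(1-\pi)$-quantile of $G_i$, and let

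$$
\theta_i=\int_0^\infty\min(1,\overline G_i/\pi)\,dy=q_i+\pi^{-1}\mathbb E(Z_{i1}-q_i)_+ .
$$

From $bv(1-bv)\le1-(1-v)^b\le bv$ and monotonicity in $v$, we get

$$
(1-\pi)\mathrm{ES}_\tau(F_i)\le\theta_i\le\mathrm{ES}_\tau(F_i).
$$

In particular $0\le q_i\le\theta_i\le1$. Moreover, $\overline G_i(y)/\pi\le Ky^{-1/\gamma}$ for $y\ge1$.

Fix $j\le J$. Since $b\ge T/(2J)$, we have $N_{j+1}\ge N\pi^J\to\infty$. The ratio $\kappa=\pi N_j/N_{j+1}$ is at most one and tends to one. Given the earlier stages, the $Z_{ij}$ with $i\in S_j$ are independent with distributions $G_i$. Lemma A.1 and the concavity of $\min(1,\cdot)$ give

$$
\widehat e_j\ge\frac{\kappa}{N_j}\sum_{i\in S_j}\theta_i-o_{\mathbb P}(1)\ge\theta_--o_{\mathbb P}(1).
$$

Let $\bar q_j$ be the average of $q_i$ over $S_j$. Since $Z_{ij}\le q_i+(Z_{ij}-q_i)_+$,

$$
\widehat e_j\le\bar q_{j+1}+\frac1{N_{j+1}}\sum_{i\in S_j}(Z_{ij}-q_i)_+ .
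$$

The last term has conditional mean $\kappa N_j^{-1}\sum_{i\in S_j}(\theta_i-q_i)\le1-\bar q_j$. It equals the integral over $y\ge0$ of

$$
N_{j+1}^{-1}\,\#\{i\in S_j:q_i\le y<Z_{ij}\}.
$$

The conditional mean of this integrand is at most 1, and at most $Ky^{-1/\gamma}$ for $y\ge1$. By (6), the term has mean absolute deviation at most $\omega(N_{j+1}^{-1/2})$. Hence

$$
\widehat e_j\le1+\bar q_{j+1}-\bar q_j+o_{\mathbb P}(1).
$$

Sum over $j$ and use $\bar q_{J+1}-\bar q_1\le1$. □

**Proof of Theorem 3.2.** Condition $\mathcal C_4(J)$ gives $w\to\infty$ and $N/w^J\to\infty$. Put $\Lambda_i=w\overline G_i$. Then $\Lambda_i(y)\le r\overline F_i(y)\le Ky^{-1/\gamma}$ for $y\ge1$.

(i) Let $\bar\Lambda$ be the average of the $\Lambda_i$. By Lemma A.1,

$$
\widetilde\xi=\int_0^\infty\min(1,\kappa\bar\Lambda)\,dy+o_{\mathbb P}(1),
$$

where $\kappa=(N/w)/\lceil N/w\rceil$ is at most one and tends to one. By concavity and $1-G_i^w\le\min(1,\Lambda_i)$, the integral is at least $\kappa\theta_-$. By Lemma A.2, it is at most $1+\int_1^\infty\bar\Lambda\,dy\le2$.

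(ii) By (i) and $\theta_-\ge1/2$, we have $2\le B\le11$ with probability tending to one. Condition on such a value of $B$, and let $N'$ be the number of records in the second half.

Put $\lambda_{il}=\Lambda_i(lB/m)=\mathbb EI_{il}$ and $x_{il}=\lambda_{il}/(1+\lambda_{il})$. The function

$$
(\lambda_1,\dots,\lambda_m)\mapsto\prod_l(1+\lambda_l)\,P_m\Big(\frac{\lambda_1}{1+\lambda_1},\dots,\frac{\lambda_m}{1+\lambda_m}\Big)
$$

is affine in each variable. Independence of the blocks therefore gives $\mathbb EW_i=\prod_l(1+\lambda_{il})\ge1$ and $\mathbb E(W_iH_i)=h_i\,\mathbb EW_i$, where

$$
h_i=\frac BmP_m(x_{i1},\dots,x_{im})+\int_B^\infty\sum_{k=1}^m\frac{(-1)^{k+1}\Lambda_i^k}{k!}\,dy .
$$

The $x_{il}$ are nonincreasing in $l$, and $f(x_{il})=1-e^{-\lambda_{il}}$. By (3) and monotonicity, the first term of $h_i$ is within $(C_f+1)B/m$ of $\int_0^B(1-e^{-\Lambda_i})\,dy$. By Lemma A.2, $\Lambda_i\le1$ on $[B,\infty)$ and $\int_B^\infty\Lambda_i\,dy\le1$. Taylor's formula then shows that the second term is within $1/m$ of $\int_B^\infty(1-e^{-\Lambda_i})\,dy$. Using Lemma A.2 once more,

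$$
|h_i-\xi_\tau(F_i)|\le\frac{11C_f+12}{m}+\frac1w . \tag{9}
$$

It remains to control the sampling error. Put $\Sigma=\sum_i\mathbb EW_i\ge N'$ and $M=(1+w)^{2m}/N'$. Since $2m\le J$, we have $M\to0$. Since $W_i\le(1+w)^m$, the variance of $\sum_iW_i/\Sigma$ is at most $M$. The polynomial $P_m$ is fixed and bounded on the cube, so its contribution to $\sum_iW_iH_i/\Sigma$ has variance $O(M)$.

For $k\le m$ and $y\ge B$, consider

$$
S_k(y)=\Sigma^{-1}\sum_iW_i\,w^k\,\mathbb 1\Big\{\min_{l\le k}Z_{i,m+l}>y\Big\}.
$$

Its summands lie in $[0,M]$. Its mean is a weighted average of the $\Lambda_i(y)^k$, and so is at most $\min(1,Ky^{-1/\gamma})$. By (6), the mean absolute deviation of $\int_B^\infty S_k(y)\,dy$ is at most $\omega(\sqrt M)$. Consequently

$$
\widehat\xi=\Sigma^{-1}\sum_ih_i\,\mathbb EW_i+o_{\mathbb P}(1).
$$

The claim follows from (9) and $m\ge J/3$. □

**Proof of Theorem 4.1.**

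*Upper bounds.* In case (i), let $J$ be any fixed positive integer. In case (ii), let it be as stated. Fix $K$ and $\eta<1/4$. Partition $[0,1]^d$ into cubes of side $h$, where

$$
h^d\asymp\min\{p^{d/s},(np)^{-1}\}/\log n .
$$

Then

$$
h^s=o(p),\qquad nh^dp\to0,\qquad(h\log n)^{-d}(nh^dp)^J\to\infty. \tag{10}
$$

Indeed, up to logarithmic factors, the last expression is a power of $n$. Its exponent is $1-a$ in case (i) and $\{a(s+d)-s\}(j^*-J)/s$ in case (ii).

Put $\nu=nf_0h^d$. Let $T=\lfloor\nu/2\rfloor$ if $\nu\ge8J$, and $T=J$ otherwise. Then $Tp\to0$. Each cube contains at least $T$ observations with probability at least $c(\nu/T)^J$, for some constant $c>0$. When $\nu\ge8J$, this follows from Chebyshev's inequality. Otherwise it follows from the probability that a binomial variable with parameters $(n,f_0h^d)$ equals $J$.

Retain the cubes that meet the ball of radius $1/\log n$ around $\boldsymbol x_0$ and contain at least $T$ observations. Let $N$ be their number. By (10), $(Tp)^J\mathbb EN\to\infty$. Increasing functions of distinct multinomial counts are negatively correlated (Joag-Dev and Proschan, 1983), so $\operatorname{Var}N\le\mathbb EN$. Thus $N(Tp)^J\to\infty$ in probability.

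Condition on the cube to which each observation belongs. The first $T$ responses in each retained cube $Q$ then form independent records, with distributions $F_Q=\mathbb E(F_{\boldsymbol X}\mid\boldsymbol X\in Q)$.

For $\boldsymbol x\in Q$, condition $\mathcal C_3$ and (10) give $\sup_y|F_Q(y)-F_{\boldsymbol x}(y)|=o(p)$. Let $\theta^*$ be the supremum of $\theta(\cdot)$ over the cubes that meet the ball. By $\mathcal C_2$, both survival functions are at most $Kp(y/\theta^*)^{-1/\gamma}$ for $y\ge\theta^*$. Since $D_\tau$ is 1-Lipschitz,

$$
|\varrho_\tau(F_Q)-\theta(\boldsymbol x)|\le\theta^*\omega(o(1)).
$$

By $\mathcal C_1$, the records therefore satisfy $\mathcal C_4(J)$ with $\theta_\pm=\theta(\boldsymbol x_0)e^{\pm(\eta+o(1))}$.

For ES, use $\widehat{\mathrm{ES}}$. For the extremile, use $2\widetilde\xi/3$ if $J=1$ and $\widehat\xi$ otherwise. Theorems 3.1 and 3.2, followed by $\eta\downarrow0$, give the upper bounds in (4). In case (i), $J$ was arbitrary, so $\overline R=0$.

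*Lower bound.* Fix $\eta>0$ and $0<\Delta<1/J$. Apply Lemma A.4 with $\epsilon=0$ and $\phi_k=\phi=z+3\psi$. This gives $L\ge1$ and measures $\Pi_\iota$ on $\{z+3\psi=1+\iota\Delta\}$, $\iota=0,1$, under which $(e^{Lz},\psi)$ has equal moments up to degree $J$.

Fix a large integer $M$ and a small $c\in(0,1)$, and put $h=cp^{1/s}$. Consider $M$ grids of cubes of side $h$, where the $k$-th grid is shifted by $(kh/M)(1,\dots,1)$. For each cube $Q$, put

$$
\chi_Q(\boldsymbol x)=\min\{1,(2M/h)\operatorname{dist}(\boldsymbol x,\mathbb R^d\setminus Q)\}.
$$

Under prior $\iota$, give each cube of each grid an independent label $(z_Q,\psi_Q)\sim\Pi_\iota$. With $Q$ ranging over the $M$ cubes that contain $\boldsymbol x$, define $z(\boldsymbol x),\psi(\boldsymbol x)\in[0,1]$ by

$$
e^{MLz(\boldsymbol x)}=\prod_Q\big\{1+\chi_Q(\boldsymbol x)(e^{Lz_Q}-1)\big\},\qquad
\psi(\boldsymbol x)=\frac1M\sum_Q\chi_Q(\boldsymbol x)\psi_Q .
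$$

Let $F_{\boldsymbol x}=F^{ML}_{z(\boldsymbol x),\psi(\boldsymbol x)}$, as in (8), with a small $\epsilon>0$. This is well defined for large $n$.

Each coordinate of $\boldsymbol x$ is at distance less than $h/(2M)$ from a boundary of at most one grid. Hence $\chi_Q(\boldsymbol x)=1$ for all but at most $d$ of the $M$ cubes. By Lemma A.5,

$$
\sup_{\boldsymbol x}|\theta(\boldsymbol x)-1-\iota\Delta|\le\frac{4d+3}{M}+4\epsilon+o(1).
$$

Given $0<\delta<\min(\eta,1)/4$, choose $M$ and $\epsilon$ so that this is at most $\delta$ for large $n$. Then $\mathcal C_1(K,\eta)$ holds for every $K$.

Below, $C_1$ and $C_2$ are constants that do not depend on $n$ or $c$. From (8),

$$
\overline F_{\boldsymbol x}(y)\le C_1p\min(1,y^{-1/\gamma}),
$$

$$
\sup_y|F_{\boldsymbol x}(y)-F_{\boldsymbol x'}(y)|\le C_1p\min(1,\|\boldsymbol x-\boldsymbol x'\|/h)\le C_1c^{-s}\|\boldsymbol x-\boldsymbol x'\|^s .
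$$

Since $\theta(\cdot)\ge1/2$, conditions $\mathcal C_2$ and $\mathcal C_3$ hold for a sufficiently large $K$ that does not depend on $n$.

Now pass from one prior to the other, one cube at a time. Condition on the covariates and on all labels except that of $Q$. Only the $n_Q$ observations in $Q$ depend on this label. The distribution of each is affine in $(e^{Lz_Q},\psi_Q)$ and differs from $\delta_0$ by a measure of nor at most $C_1p$.

We have $\mathbb E\binom{n_Q}k\le(nf_1h^d)^k/k!$ and $nh^dp\to0$. By Lemma A.6(i), each replacement changes the data distribution by $O((nh^dp)^{J+1})$ in total variation. There are $O(h^{-d})$ relevant cubes. The total distance is therefore at most

$$
C_2h^{-d}(nh^dp)^{J+1}=C_2\,c^{dJ}\,n^{\{a(s+d)-s\}(j^*-J-1)/s}\le C_2c^{dJ}.
$$

Lemma A.6(ii) yields

$$
\lim_{K\to\infty}\liminf_{n\to\infty}R_n(K,\eta)\ge\frac\Delta{2+\Delta}-C_2c^{dJ}-4\delta .
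$$

Let $c\downarrow0$, then $\delta\downarrow0$, and then $\Delta\uparrow1/J$. □

**Proof of Theorem 4.2.**

*Upper bounds.* Suppose that $T\ge J$, $Tp\to0$ and $N(Tp)^J\to\infty$. These conditions hold in part (i). Choose $\delta_N\to0$ with $N\delta_N^d(Tp)^J\to\infty$, and retain the records whose covariates lie within $\delta_N$ of $\boldsymbol x_0$. With probability tending to one, their number is at least a constant multiple of $N\delta_N^d$. Given the covariates, they then satisfy $\mathcal C_4(J)$ with $\theta_\pm=\theta(\boldsymbol x_0)e^{\pm K\delta_N}$. Theorems 3.1 and 3.2 give the upper bounds in (4).

Under (5), fix any $J$ and shorten the records to

$$
T'=\min\{T,\ J+\lfloor(p\log N)^{-1}\rfloor\}.
$$

Then $T'\ge J$ eventually, $T'p\to0$ and $T'p\ge\min(Tp,1/\log N)$. The preceding argument gives $\limsup_NR_N^{\rm rep}(K)\le C/(2J+1)$. Since $J$ is arbitrary, (5) is sufficient.

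*Lower bounds.* Fix $J$, $0<\epsilon\le(1-\gamma)/4$ and $0<\Delta<(1-\epsilon)/J$. There is an $L$ with the following property. For all $\tau$ close to one, there are finitely supported probability measures $\Pi_\iota$ on

$$
\{(z,\psi):\varrho_\tau(F^L_{z,\psi})=1+\iota\Delta\},\qquad\iota=0,1, \tag{11}
$$

under which $(e^{Lz},\psi)$ has equal moments up to degree $J$. If not, for each integer $k$ the property would fail with $L=k$ at some level $\tau_k$ satisfying $(1-\tau_k)(e^k+1)\le1$. By Lemma A.5, this contradicts Lemma A.4 applied to $\phi_k(z,\psi)=\varrho_{\tau_k}(F^k_{z,\psi})$.

The first term of (8) vanishes for $y\ge1$. All the distributions in (11) therefore satisfy the bound in $\mathcal C_2$ when $K\ge y_0^{1/\gamma}$. This threshold does not depend on $J$ or $L$.

Partition the covariate space into $N^3$ sets of equal probability. Under prior $\iota$, assign to each set a distribution drawn independently according to $\Pi_\iota$. Then $\theta(\cdot)\equiv1+\iota\Delta$. Except on an event of probability at most $1/N$, the $N$ covariates fall in distinct sets. By Lemma A.6(i), the total variation distance between the two data distributions is at most

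$$
\frac1N+N\sum_{k>J}\binom Tk\{2p(e^L+1)\}^k .
$$

This tends to zero if $T\le J$ or $N(Tp)^{J+1}\to0$. In either case, Lemma A.6(ii) gives

$$
\liminf_{N\to\infty}R_N^{\rm rep}(K)\ge\frac{\Delta}{2+\Delta}. \tag{12}
$$

Letting $\epsilon\downarrow0$ and $\Delta\uparrow1/J$ completes part (i).

If (5) fails, then along a subsequence either $T\le J$ or $N(Tp)^J$ is bounded, for some fixed $J$. In the second case $Tp\to0$, so $N(Tp)^{J+1}\to0$. Apply (12) along this subsequence with $\epsilon=(1-\gamma)/4$. This choice determines $K_0$ and proves necessity. □

**Proof of Theorem 4.3.** Draw $F$ from $\Pi_\iota$, and let $Y_1,\dots,Y_T$ be conditionally independent with distribution $F$. Let $q\in[0,\theta_\iota]$ be the $\tau$-quantile of $F$.

Let $A_1$ be the sure event. Given $A_j$, let $A_{j+1}\subset A_j$ be the event of conditional probability $p$ on which $Y_j$ is largest, with ties split by an independent uniform variable. The numbers $e_j=\mathbb E(Y_j\mid A_{j+1})$ depend only on the law of $(Y_1,\dots,Y_T)$. They are therefore the same for $\iota=0$ and $\iota=1$.

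Given $F$, the variable $Y_j$ is independent of $A_j$. Thus $e_j$ is the ES of the mixture $\mathbb E(F\mid A_j)$, and concavity gives $e_j\ge\theta_\iota$. On the other hand,

$$
e_j\le\mathbb E(q\mid A_{j+1})+p^{-1}\mathbb E\{(Y_j-q)_+\mid A_j\}
=\theta_\iota+\mathbb E(q\mid A_{j+1})-\mathbb E(q\mid A_j).
$$

Summing over $j$ gives $T\theta_1\le\sum_je_j\le(T+1)\theta_0$.

For the converse, use (11) with $J=T$ and $\epsilon$ small enough that $\Delta<(1-\epsilon)/T$. By Lemma A.6(i), the two mixtures are equal. □

## References

Casalaina-Martin, S., Frongillo, R., Morgan, T., Waggoner, B., 2017. Multi-observation elicitation. Conference on Learning Theory, PMLR 65.

Chen, L., Zhou, C., 2026. Generalized linear models for extremes: estimation and inference in high dimensions. arXiv:2608.16137.

Chen, Y., Ma, M., Sun, H., 2023. Statistical inference for extreme extremile in heavy-tailed heteroscedastic regression model. Insurance: Mathematics and Economics 111, 142–162.

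Daouia, A., Gijbels, I., Stupfler, G., 2019. Extremiles: a new perspective on asymmetric least squares. Journal of the American Statistical Association 114, 1366–1381.

Daouia, A., Gijbels, I., Stupfler, G., 2022. Extremile regression. Journal of the American Statistical Association 117, 1579–1586.

Frongillo, R., Mehta, N.A., Morgan, T., Waggoner, B., 2019. Multi-observation regression. International Conference on Artificial Intelligence and Statistics, PMLR 89.

Girard, S., Stupfler, G., Usseglio-Carleve, A., 2021. Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. The Annals of Statistics 49, 3358–3382.

Gneiting, T., 2011. Making and evaluating point forecasts. Journal of the American Statistical Association 106, 746–762.

Jiang, R., Yu, K., Wang, J., 2025. Semi-supervised learning for linear extremile regression. arXiv:2507.01314.

Joag-Dev, K., Proschan, F., 1983. Negative association of random variables with applications. The Annals of Statistics 11, 286–295.

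Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields 113, 221–253.

Li, Y., Zhang, S., He, X., 2026. Expected shortfall regression via optimization. arXiv:2602.18865.

Orlitsky, A., Suresh, A.T., Wu, Y., 2016. Optimal prediction of the number of unseen species. Proceedings of the National Academy of Sciences 113, 13283–13288.

Raskhodnikova, S., Ron, D., Shpilka, A., Smith, A., 2009. Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM Journal on Computing 39, 813–842.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. Journal of Banking & Finance 26, 1443–1471.

Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. The Annals of Statistics 36, 646–664.

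Weber, S., 2006. Distribution-invariant risk measures, information, and dynamic consistency. Mathematical Finance 16, 419–441.

Ziegel, J.F., 2016. Coherence and elicitability. Mathematical Finance 26, 901–918.
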